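# Robust Extreme Multi-label Learning with Unknown Tail Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The estimation guarantee for robust extreme multi-label learning assumes that the sparse tail component has been subtracted from the label matrix before training. This paper removes that assumption. We give a polynomial-time divide-and-conquer algorithm that sees only the raw labels. It tolerates outliers of any size on a fraction $\alpha$ of every row and column and on a random fraction $p$ of all entries. With $n$ examples, $d$ features, $L$ labels, rank $k$ and noise level $\nu$, its squared error is $O(\nu^2[k(d+L)+(p^2+k\alpha^2)nL])$ once the blocks are large relative to the rank and the coherence. The bound does not depend on the number of blocks, the condition number or the size of the signal. A matching lower bound shows that the rate is optimal.

**CCS Concepts:** Computing methodologies → Supervised learning

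**Keywords:** Multi-label Learning; Robust PCA; Minimax Rate

## 1. INTRODUCTION

A multi-label learner attaches a set of labels to each example. When the labels number in the hundreds of thousands, a common remedy is to fit a predictor of low rank [25]. Rare labels fit such a predictor poorly, and large datasets contain many of them [4].

Xu, Tao and Xu [24] proposed to treat these tail labels as outliers. Their model is $Y=XW_0+Y_S+\epsilon$, where $W_0$ has rank $k$, $Y_S$ is sparse and $\epsilon$ is noise. They split the labels at random into $t$ blocks of size $m$ and merge the block solutions by column projection. Suppose that $X^TX\succeq\sigma I$, that $W_0$ has coherence $\mu$, and that $m\ge ck\mu\log(L)\log(1/\delta)/\xi^2$. Their Theorem 2 states that, with probability $1-\delta$,

$$\|\widehat W-W_0\|_F\le\frac{2+\xi}{\sigma}\sum_{s=1}^t\big(2\|X^T\epsilon_s\|_*+\lambda\big),\tag{1}$$

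where $\epsilon_s$ is the noise in block $s$ and $\lambda$ is a regularization weight. (The printed bound has $-\lambda$, which would make it negative for noiseless data.) The estimator in (1) is trained on $Y-Y_S$. The theorem therefore applies only to a learner that already knows the tail component. The bound also grows with $t$ and gains nothing from low rank.

Here we estimate $W_0$ from $X$ and $Y$ alone. The support of $Y_S$ may contain an arbitrary fraction $\alpha\le c/(\mu k)$ of each row and column, together with a random fraction $p\le c$ of all entries. If $\min(n,m)\ge C\mu k(\mu k+\log(nL/\delta))$, we prove that

$$\|X(\widehat W-W_0)\|_F^2\le C\nu^2\big[k(d+L)+(p^2+k\alpha^2)nL\big],\tag{2}$$

and that no estimator has a better worst-case rate. Blocks of size about $\mu k\log(nL/\delta)$ are also covered, with a smaller range of $p$ and a logarithmic factor on the last term. For arbitrary noise we obtain error $9\|\epsilon\|_F$. To our knowledge both bounds are new even for $X=I$ and $t=1$, which is noisy robust principal component analysis (PCA).

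## 2. RELATED WORK

Earlier guarantees concern either exact recovery or recovery under noise. We quote them for $X=I$ and $n=L$. We write $\Theta$ for the low-rank matrix and $\kappa$ for its condition number.

Without noise, Candès et al. [7] recover $\Theta$ despite a constant fraction of randomly placed outliers. Hsu et al. [16] and Netrapalli et al. [19] allow an arbitrary support with $\alpha$ of order $1/(\mu k)$. Chen et al. [13] combine the two kinds of support.

Under noise, Zhou et al. [27] bound the error by $O(n\|\epsilon\|_F)$. The noisy bounds of [16, 19] involve entrywise norms of $\epsilon$. Agarwal et al. [1] obtain squared error of order $\nu^2kn+(p+\alpha)n^2(\nu^2\log n+\|\Theta\|_\infty^2)$ without a coherence assumption. This is linear in the outlier fraction and does not vanish with the noise. The entry size $\|\Theta\|_\infty$ also enters the bounds of Klopp et al. [17] and d'Orsi et al. [15].

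Two results are closest to (2). Chen, Fan, Ma and Yan [12] show that convex relaxation is nearly optimal when $k$ and $\kappa$ are bounded. They need random outlier signs, a lower bound on the signal-to-noise ratio, and $p\lesssim1/(\kappa^3\mu k\log n)$. Shen and Xia [20] obtain quadratic dependence on the outlier fraction, provided that this fraction is below inverse powers of $\kappa$, $\mu$ and $k$. Our result has no condition on signs, signal strength or $\kappa$, and it allows both constant $p$ and $\alpha$ of order $1/(\mu k)$.

The analysis in [24] builds on Mackey et al. [18], whose bounds inherit the errors of the separate block estimates. We clean each block separately but estimate the low-rank part jointly.

Several of our tools have precedents. Alternating between a sparse step and a low-rank step is standard [19, 26], and our low-rank step is reduced-rank regression [6]. Relaxing a projection and rounding its eigenvalues appears, with a different constraint, in [2]. Cheng and Ge [14] reweight entries under a spectral constraint. Inequality (10) below is a variant of estimates in [5, 9]. The main new step is Lemma 2, which shows that a convex set of weights controls the current error on the entries that are treated as outliers.

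## 3. PROBLEM FORMULATION

Let $X\in\mathbb R^{n\times d}$ be a fixed feature matrix, and let $\Pi$ be the orthogonal projection onto its column space. We observe

$$Y=\Theta+N\in\mathbb R^{n\times L},\qquad\Theta=XW_0,\qquad N=Y_S+\epsilon.$$

We bound $\|X(\widehat W-W_0)\|_F$. If $X^TX\succeq\sigma I$, dividing by $\sqrt\sigma$ bounds $\|\widehat W-W_0\|_F$.

We write $\|A\|$ for the spectral norm, $[A]_k$ for a best rank-$k$ approximation, and $\|A\|_{(k)}=\|[A]_k\|_F$. The entrywise product is $\circ$, and $J$ is the all-ones matrix. Sets of entries are identified with 0–1 matrices. For weights $w_{ij}\in[0,1]$, let $\|A\|_w^2=\sum_{ij}w_{ij}A_{ij}^2$. The function $\psi$ clips each entry to $[-\tau,\tau]$, and $\phi(x)=x-\psi(x)$. Note that $\phi$ is 1-Lipschitz. The letters $c$ and $C$ denote positive absolute constants.

**DEFINITION 1.** *Let $\mu\ge1$. An $n\times m$ matrix is $(\mu,k)$-coherent if its rank is at most $k$ and the projections onto its column and row spaces have diagonal entries at most $\mu k/n$ and $\mu k/m$, respectively.*

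We impose coherence on $\Theta$, whereas [24] imposes it on $W_0$. The row spaces agree when $X$ has full column rank. The condition on the column space prevents a few examples from being confused with outliers. We do not need the joint condition on left and right singular vectors used in [7, 24].

We use the following assumptions.

**(T) Tail component.** $Y_S$ vanishes outside $\Omega_{\rm adv}\cup\Omega_{\rm rand}$. The set $\Omega_{\rm rand}$ contains each entry independently with probability $p$. The set $\Omega_{\rm adv}$ has at most $\alpha L$ entries in each row and $\alpha n$ in each column. Both $\Omega_{\rm adv}$ and the values of $Y_S$ may depend on $\Theta$, $\epsilon$ and $\Omega_{\rm rand}$.

**(N) Noise.** The entries of $\epsilon$ are independent, centered and independent of $\Omega_{\rm rand}$. Each is either bounded in absolute value by $\nu$, or symmetric with $\Pr(|\epsilon_{ij}|>x)\le2e^{-x^2/(2\nu^2)}$ for all $x>0$.

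## 4. OPTIMIZATION

We first describe how to clean one block of labels given a current estimate, and then combine the blocks. Fix $\gamma=10^{-6}$. We have not optimized the constants.

### 4.1 Basic Optimization Method

The input is a block $Y\in\mathbb R^{n\times m}$ and an estimate $M$ of its low-rank part. Put $a=\mu k/n$ and $b=\mu k/m$.

#### 4.1.1 Solving $F$

The estimate $M$ may be concentrated on a few entries, so we first flatten it. Solve

$$\min_{\bar P}\ \langle I-\bar P,MM^T\rangle\quad\text{s.t.}\quad0\preceq\bar P\preceq I,\quad\bar P_{ii}\le a\ \text{ for all }i.\tag{3}$$

Let $P$ project onto the eigenvectors of $\bar P$ with eigenvalue at least $1/2$. Obtain $Q$ in the same way from $M^TM$ and $b$. Set $F=PMQ$.

#### 4.1.2 Solving $w$

Let $R=\phi(Y-F)$. The weight $w_{ij}$ is the degree to which entry $(i,j)$ is treated as an outlier. Over $w\in[0,1]^{n\times m}$, $z\in[0,\gamma^2]$ and $G,G'\succeq0$, solve

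$$\begin{aligned}\max\ \ &\|R\|_w^2-12\gamma(\operatorname{tr}G+\operatorname{tr}G')\\ \text{s.t.}\ \ &F\operatorname{diag}(w_{i\cdot})F^T\preceq4\gamma^2FF^T+G\quad\text{for all }i,\\ &F^T\operatorname{diag}(w_{\cdot j})F\preceq4\gamma^2F^TF+G'\quad\text{for all }j,\\ &\|w-zJ\|\le\gamma^2/\sqrt{ab}.\end{aligned}\tag{4}$$

The cleaned block is $Y'=Y-w\circ R$.

### 4.2 Divide-and-Conquer Optimization

**Divide Step.** Partition the $L=tm$ labels into $t$ blocks of size $m$, uniformly at random and independently of the data. The blocks are cleaned in parallel.

**Conquer Step.** Fit a rank-$k$ regression to the cleaned labels, and return its columns to the blocks for the next sweep.

> **Algorithm 1.** Input: $X,Y,t,k,\mu,\tau$ and the number of sweeps $r$.
>
> 1. Draw the partition and set $M=0$.
> 2. Repeat $r$ times:
>    - For $s=1,\dots,t$ in parallel, compute $Y_s'$ from $(Y_s,M_s)$ by (3) and (4).
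>    - Set $M=[\Pi Y']_k$, where $Y'$ collects the blocks $Y_s'$.
> 3. Output $\widehat W=X^\dagger M$, so that $X\widehat W=M$.

Problems (3) and (4) are strictly feasible semidefinite programs of polynomial size. We analyze exact solutions. The proofs use only feasibility and objective values, so feasible points within $\zeta$ of the optimum add $O(\sqrt{t\zeta})$ to the final error.

## 5. THEORETICAL ANALYSIS

We first prove a deterministic error bound. We then evaluate it under (T) and (N), and finally prove a matching lower bound.

### 5.1 Estimation Error

**DEFINITION 2.** *A set $\Omega\in\{0,1\}^{n\times m}$ is admissible for a $(\mu,k)$-coherent block $\Theta$ if the following hold.*

*(A1) For all $i$ and $j$, $\ \Theta\operatorname{diag}(\Omega_{i\cdot})\Theta^T\preceq\gamma^2\Theta\Theta^T$ and $\Theta^T\operatorname{diag}(\Omega_{\cdot j})\Theta\preceq\gamma^2\Theta^T\Theta$.*

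*(A2) $\|\Omega-zJ\|\le\gamma^2/\sqrt{ab}$ for some $z\in[0,\gamma^2]$.*

The next three lemmas concern one block $Y=\Theta+N$, where $\Theta$ is $(\mu,k)$-coherent. Let $P_0$ and $Q_0$ project onto the column and row spaces of $\Theta$, and put $\Delta=F-\Theta$.

**LEMMA 1.** *For every $M$, we have $P_{ii}\le2a$, $Q_{jj}\le2b$ and $\|\Delta\|_F\le3\|M-\Theta\|_F$.*

PROOF. By construction, $P\preceq2\bar P$ and $I-P\preceq2(I-\bar P)$. The first relation bounds the diagonal. Since $P_0$ is feasible in (3), the second gives

$$\|(I-P)M\|_F^2\le2\|(I-P_0)M\|_F^2\le2\|M-\Theta\|_F^2.$$

The same argument applies to $Q$. Hence

$$\|M-F\|_F^2=\|(I-P)M\|_F^2+\|PM(I-Q)\|_F^2\le4\|M-\Theta\|_F^2,$$

and the triangle inequality finishes the proof. □

The difference of two matrices of small coherence can have large coherence, because their subspaces may meet at small angles. The next lemma treats large and small angles separately. It involves no singular value of $\Theta$, which is why the condition number never appears.

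**LEMMA 2.** *Let $(w,z,G,G')$ be feasible in (4), and put $h=\operatorname{tr}G+\operatorname{tr}G'$. Then*

$$\|\Delta\|_w^2\le84\gamma\|\Delta\|_F^2+4\gamma h.\tag{5}$$

PROOF. Let $P_1$ be $P$ plus the projection onto the eigenvectors of $(I-P)P_0(I-P)$ with eigenvalue above $\gamma$. The two ranges are orthogonal, so $P_1$ is a projection. Define $Q_1$ from $Q$ and $Q_0$ in the same way, and set

$$A=(I-P_1)P_0,\qquad B=Q_0(I-Q_1).$$

Then $(I-P_1)F=0$ and $F(I-Q_1)=0$. Also $AA^T=(I-P_1)(I-P)P_0(I-P)(I-P_1)$, so $\|A\|^2\le\gamma$. Likewise $\|B\|^2\le\gamma$. By Lemma 1,

$$(P_1)_{ii}\le2a+\gamma^{-1}\|P_0(I-P)e_i\|_2^2\le2a+\gamma^{-1}(\sqrt a+\sqrt{2a})^2\le8a/\gamma,\tag{6}$$

and similarly $(Q_1)_{jj}\le8b/\gamma$.

We have

$$(I-P_1)\Delta=-A\Theta=-AF+A\Delta,\qquad\Delta(I-Q_1)=-\Theta B=-FB+\Delta B.\tag{7}$$

In particular, $(I-P_1)\Delta(I-Q_1)=A\Delta(I-Q_1)$. Put $D=P_1\Delta Q_1$. Substituting into the identity $\Delta=D+(I-P_1)\Delta+\Delta(I-Q_1)-(I-P_1)\Delta(I-Q_1)$ gives

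$$\Delta=D-AF-FB+(A\Delta Q_1+\Delta B).\tag{8}$$

We bound the four terms. The last has squared Frobenius norm at most $4\gamma\|\Delta\|_F^2$.

By (7), $AF=(I-P_1)(P_0-I)\Delta$, so $\|AF\|_F\le\|\Delta\|_F$. Apply the $i$-th row constraint of (4) to the $i$-th row of $A$, and sum over $i$. This gives

$$\|AF\|_w^2\le4\gamma^2\|AF\|_F^2+\operatorname{tr}(AGA^T)\le4\gamma\|\Delta\|_F^2+\gamma\operatorname{tr}G.\tag{9}$$

The column constraints give the same bound for $FB$, with $G'$ in place of $G$.

Finally, take a compact singular value decomposition $D=\sum_l\sigma_lu_lv_l^T$. The $u_l$ lie in the range of $P_1$, so (6) gives $\sum_{l'}\|u_l\circ u_{l'}\|_2^2\le8a/\gamma$ for each $l$. The analogous sum for the $v_l$ is at most $8b/\gamma$. By Cauchy–Schwarz,

$$\|D\circ D\|_*\le\sum_{l,l'}\sigma_l\|u_l\circ u_{l'}\|_2\cdot\sigma_{l'}\|v_l\circ v_{l'}\|_2\le\frac{8\sqrt{ab}}{\gamma}\|D\|_F^2.\tag{10}$$

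The last constraint of (4) now yields

$$\|D\|_w^2=z\|D\|_F^2+\langle w-zJ,D\circ D\rangle\le9\gamma\|\Delta\|_F^2.$$

The squared seminorms of the four terms in (8) sum to at most $21\gamma\|\Delta\|_F^2+\gamma h$. Multiplying by four proves (5). □

**LEMMA 3.** *Let $\Omega$ be admissible for $\Theta$, and put $T=\|\phi(N)\|_{J-\Omega}$. Then $Y'=\Theta+\psi(N)+E$, where*

$$\|E\|_F^2\le\tfrac1{16}\|M-\Theta\|_F^2+5T^2.$$

PROOF. For every vector $x$ and row $i$, (A1) gives

$$\|\operatorname{diag}(\Omega_{i\cdot})F^Tx\|_2^2\le2\gamma^2\|\Theta^Tx\|_2^2+2\|\Delta^Tx\|_2^2\le4\gamma^2\|F^Tx\|_2^2+3\|\Delta^Tx\|_2^2.$$

Columns are treated alike. Together with (A2), this shows that $\Omega$ is a feasible weight matrix in (4), with $G=3\Delta\Delta^T$ and $G'=3\Delta^T\Delta$. Their traces sum to $6\|\Delta\|_F^2$, so Lemma 2 gives

$$\|\Delta\|_\Omega^2\le108\gamma\|\Delta\|_F^2.\tag{11}$$

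Let $S=\phi(N)$, so that $E=S-w\circ R$. Since $R=\phi(N-\Delta)$, we have $|R_{ij}-S_{ij}|\le|\Delta_{ij}|$. Now let $w$ and $h$ belong to the optimal solution of (4). Put $u=(J-w)\circ\Omega$ and $v=w\circ(J-\Omega)$, so that $w-\Omega=v-u$. Comparing objective values with the feasible point above gives

$$\|R\|_u^2+12\gamma h\le\|R\|_v^2+72\gamma\|\Delta\|_F^2\le2\|\Delta\|_w^2+2T^2+72\gamma\|\Delta\|_F^2.$$

Add $\|\Delta\|_w^2$ to both sides and apply (5) on the right. The terms in $h$ cancel, leaving

$$\|R\|_u^2+\|\Delta\|_w^2\le324\gamma\|\Delta\|_F^2+2T^2.\tag{12}$$

On $\Omega$, write $E_{ij}=(S_{ij}-R_{ij})+(1-w_{ij})R_{ij}$. Then $E_{ij}^2\le2\Delta_{ij}^2+2u_{ij}R_{ij}^2$. Off $\Omega$, write $E_{ij}=(1-w_{ij})S_{ij}+w_{ij}(S_{ij}-R_{ij})$. Convexity then gives $E_{ij}^2\le S_{ij}^2+w_{ij}\Delta_{ij}^2$. By (11) and (12),

$$\|E\|_F^2\le2\|\Delta\|_\Omega^2+2\|R\|_u^2+\|\Delta\|_w^2+T^2\le864\gamma\|\Delta\|_F^2+5T^2.$$

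The claim follows from Lemma 1, because $9\cdot864\gamma<1/16$. □

We now return to the full $n\times L$ matrices.

**THEOREM 1.** *Fix a partition for which every block $\Theta_s$ is $(\mu,k)$-coherent, and suppose that $\operatorname{rank}\Theta\le k$. Let $\Omega$ be any set such that each $\Omega_s$ is admissible for $\Theta_s$. Then, for every $N$ and every $\tau\ge0$, Algorithm 1 satisfies*

$$\|X(\widehat W-W_0)\|_F\le6\|\Pi\psi(N)\|_{(k)}+9\|\phi(N)\|_{J-\Omega}+2^{-r}\|\Theta\|_F.$$

PROOF. Let $T=\|\phi(N)\|_{J-\Omega}$, and consider one sweep from $M$ to $M^+$. Summing Lemma 3 over the blocks gives

$$\Pi Y'=\Theta+\Pi\psi(N)+\Pi E,\qquad\|E\|_F\le\tfrac14\|M-\Theta\|_F+\sqrt5\,T.$$

The matrix $M^+$ is at least as close to $\Pi Y'$ as $\Theta$ is. Hence

$$\|M^+-\Theta\|_F^2\le2\langle\Pi\psi(N)+\Pi E,\,M^+-\Theta\rangle.$$

Since $M^+-\Theta$ has rank at most $2k$,

$$\|M^+-\Theta\|_F\le2\sqrt2\,\|\Pi\psi(N)\|_{(k)}+2\|E\|_F.\tag{13}$$

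Each sweep thus halves the previous error and adds at most $2\sqrt2\|\Pi\psi(N)\|_{(k)}+2\sqrt5\,T$. Summing the geometric series proves the theorem. □

The algorithm does not know $\Omega$, and outliers on $\Omega$ enter the bound only after clipping. If $Y_S$ is known, as in [24], we can subtract it and take $\tau=\infty$. Then $E=0$, and (13) gives $\|\widehat W-W_0\|_F\le2\sqrt2\|X^T\epsilon\|_F/\sigma$, which implies (1).

To treat an unknown $Y_S$, we invoke four known estimates.

**LEMMA 4.**

*(i) [21, 22] Let $Z$ be a sum of positive semidefinite matrices of order at most $k$ and norm at most $\beta$. Suppose that they are independent, or sampled uniformly without replacement from a finite family, and that $\mathbb EZ=zI$. Then $\Pr(\lambda_{\min}(Z)\le z/2)\le ke^{-z/(8\beta)}$. For $x\ge6z$, also $\Pr(\|Z\|\ge x)\le k2^{-x/\beta}$.*

*(ii) [3, Corollary 3.12 and Remark 3.13] If $Z\in\{0,1\}^{n\times m}$ has independent entries of mean $z$, then $\Pr(\|Z-zJ\|\ge C\sqrt{z(n+m)}+Cx)\le(n+m)e^{-x^2}$ for $x>0$.*

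*(iii) [8, Lemma 3.1] The set of $d\times L$ matrices of rank at most $k$ and Frobenius norm one contains a $1/4$-net of size at most $36^{k(d+L+1)}$.*

*(iv) [23, Section 2.6] If the $\xi_l$ are independent with $\mathbb Ee^{\xi_l^2/K^2}\le2$, and $\sum_ly_l^2\le1$, then $\Pr(|\sum_ly_l(\xi_l-\mathbb E\xi_l)|\ge CKx)\le2e^{-x^2}$ for $x>0$.*

**THEOREM 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\Theta$ be $(\mu,k)$-coherent and let $0<\delta<1/2$. Put*

$$n_0=\min(n,m),\qquad q=c_0\min\{1,\ n_0/(\mu k)^2\},\qquad\ell=\log(2/q).$$

*Assume (T) with*

$$n_0\ge C_0\mu k\log(nL/\delta),\qquad\alpha\le c_0/(\mu k),\qquad p\le q,$$

*and run Algorithm 1 with coherence parameter $2\mu$. Each of the following holds with probability at least $1-\delta$.*

*(a) Under (N), with $\tau=\nu\sqrt{2\ell}$,*

$$\|X(\widehat W-W_0)\|_F\le C_0\nu\sqrt{k(d+L)+\ell(p^2+k\alpha^2)nL}+2^{-r}\|\Theta\|_F.$$

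*(b) For arbitrary $\epsilon$, with $\tau=0$,*

$$\|X(\widehat W-W_0)\|_F\le9\|\epsilon\|_F+2^{-r}\|\Theta\|_F.$$

PROOF. Here $a=2\mu k/n$ and $b=2\mu k/m$. We choose $c_0$ small and then $C_0$ large.

*The set $\Omega$.* In case (a), the set $\Omega_{\rm rand}\cup\{(i,j):|\epsilon_{ij}|>\tau\}$ has independent entries of mean at most $2q$. Using auxiliary randomness, enlarge it to a set $\Omega'$ with independent entries of mean exactly $2q$. In case (b), enlarge $\Omega_{\rm rand}$ in the same way. Put $\Omega''=\Omega_{\rm adv}\setminus\Omega'$ and $\Omega=\Omega'+\Omega''$. These sets are independent of the partition. The quantity $\|\phi(N)\|_{J-\Omega}$ is zero in case (a) and at most $\|\epsilon\|_F$ in case (b).

*Coherence of the blocks.* This step follows [18]. Let the columns of $V$ be an orthonormal basis of the row space of $\Theta$, and let $V_s$ consist of the rows of $V$ in block $s$. By Lemma 4(i), $V_s^TV_s\succeq\frac m{2L}I$ except with probability $ke^{-m/(8\mu k)}$. On this event, the diagonal of $V_s(V_s^TV_s)^{-1}V_s^T$ is at most $b$. The column space of $\Theta_s$ lies in that of $\Theta$. Hence $\Theta_s$ is $(2\mu,k)$-coherent.

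*Admissibility.* Let $v_j^T$ be the rows of an orthonormal basis matrix for the row space of $\Theta_s$, so that $\|v_j\|_2^2\le b$. The row condition in (A1) says that $\|\sum_j\Omega_{ij}v_jv_j^T\|\le\gamma^2$, with $j$ running over the block. The column condition is analogous. We show that each of $\Omega'_s$ and $\Omega''_s$ uses at most half of the allowances in (A1) and (A2).

Put $\alpha'=\gamma^2/(4\mu k)$, which is at least $6\alpha$ for small $c_0$. By the scalar case of Lemma 4(i), a given row of $\Omega''_s$ has at most $\alpha'm$ entries except with probability $2^{-\alpha'm}$. Every column has at most $\alpha'n$ entries. The contribution of $\Omega''_s$ to (A1) is then at most $\alpha'mb=\alpha'na=\gamma^2/2$. The spectral norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. Therefore

$$\|\Omega''_s\|\le\alpha'\sqrt{nm}=\gamma^2/(2\sqrt{ab}).$$

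For $\Omega'_s$, condition on a partition with coherent blocks, and take $c_0\le\gamma^2/24$. By Lemma 4(i), a given row or column contributes at most $\gamma^2/2$ to (A1), except with probability $k2^{-\alpha'n_0}$. Moreover,

$$\sqrt{2q(n+m)}\le2\sqrt{c_0}\,\sqrt{nm}/(\mu k).$$

Apply Lemma 4(ii) with $x$ a small constant multiple of $n_0/(\mu k)$. For small $c_0$, it gives $\|\Omega'_s-2qJ\|\le\gamma^2/(2\sqrt{ab})$.

We have used $O(nL)$ events, each failing with probability at most $(n+m)e^{-cn_0/(\mu k)}$. For large $C_0$, all hold with probability at least $1-\delta/2$. Theorem 1 then applies, and part (b) follows.

*The clipped noise.* Let $\mathcal D$ be the set of matrices $D=\Pi D$ of rank at most $k$ with $\|D\|_F=1$. Then $\|\Pi\psi(N)\|_{(k)}=\sup_{D\in\mathcal D}\langle\psi(N),D\rangle$. The matrix $\psi(N)-\psi(\epsilon)$ has entries of size at most $2\tau$ and vanishes outside $\Omega_{\rm adv}\cup\Omega_{\rm rand}$. Its restriction to $\Omega_{\rm adv}$ has spectral norm at most $2\tau\alpha\sqrt{nL}$. Therefore

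$$\|\Pi\psi(N)\|_{(k)}\le2\tau\alpha\sqrt{knL}+\sup_{\mathcal D}f,\qquad f(D)=|\langle\psi(\epsilon),D\rangle|+2\tau\sum_{(i,j)\in\Omega_{\rm rand}}|D_{ij}|.$$

The entries of $\psi(\epsilon)$ are centered, either by symmetry or because $\tau\ge\nu$. They satisfy the hypothesis of Lemma 4(iv) with $K=C\nu$. The entries of $\tau\Omega_{\rm rand}$ satisfy it with $K=2\nu$, since $1+pe^{\ell/2}\le1+\sqrt{2q}\le2$. Thus, for fixed $D\in\mathcal D$,

$$\Pr\big(f(D)>2\tau p\sqrt{nL}+C\nu x\big)\le4e^{-x^2}.$$

Take a union bound over the $1/4$-net of $\mathcal D$ supplied by Lemma 4(iii), with $x^2=Ck(d+L)$. Since $\log(1/\delta)\le L$, the failure probability is at most $\delta/2$.

The function $f$ is a seminorm. The difference between $D$ and its nearest net point is a sum of two multiples of elements of $\mathcal D$, each of norm at most $1/4$. Hence $\sup_{\mathcal D}f$ is at most twice the maximum over the net. We conclude that

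$$\|\Pi\psi(N)\|_{(k)}\le2\tau\alpha\sqrt{knL}+4\tau p\sqrt{nL}+C\nu\sqrt{k(d+L)}.$$

Theorem 1 now gives part (a). □

If $(\mu k)^2\le n_0$, then $\ell$ is an absolute constant, and $r\ge\log_2(\|\Theta\|_F/\nu)$ sweeps give (2). For comparison, take Gaussian noise and $X^TX=\sigma I$. Bound (1) then gives a squared prediction error of order at least $\nu^2tdL\min(d,m)$, even with $Y_S$ known. Part (b) replaces the factor $n$ of [27] by a constant, within the range of ranks that the theorem covers.

### 5.2 Optimality

**THEOREM 3.** *Let $X$ have rank $d\ge k$, and let $k$ divide $n$ and $L$. Suppose that the column space of $X$ contains the indicators of $k$ disjoint groups of $n/k$ examples, as it does for $X=I$. Let $\mu\ge2$, $p\le1/2$ and $\alpha\le1/k$, with either $\alpha=0$ or $\alpha\min(n,L)\ge6\log(4n+4L)$. Let $\epsilon$ have independent $\mathcal N(0,\nu^2)$ entries. For every estimator there are a $(\mu,k)$-coherent $\Theta$ and a tail component obeying (T) such that, with probability at least $1/10$,*

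$$\|X(\widehat W-W_0)\|_F^2\ge c\nu^2\big[k(d+L)+(p^2+k\alpha^2)nL\big].$$

PROOF. It suffices to obtain each term separately. Let the columns of $U\in\mathbb R^{n\times k}$ be the normalized group indicators. Define $V\in\mathbb R^{L\times k}$ likewise from $k$ equal groups of labels.

First let $Y_S=0$ and $\Theta=U(\rho V+A)^T$, with $A$ uniform on $\{\pm\nu\}^{L\times k}$. For large $\rho$, all these matrices are $(2,k)$-coherent. The statistic $Y^TU-\rho V$ is sufficient, and it equals $A$ plus independent $\mathcal N(0,\nu^2)$ noise. Any estimate of a given sign of $A$ is therefore wrong with probability at least $\Pr(\mathcal N(0,1)>1)>0.15$. It follows that, with probability at least $1/10$, the matrix $\widehat A=(X\widehat W)^TU-\rho V$ has at least $kL/20$ wrong signs. On that event,

$$\|X\widehat W-\Theta\|_F^2\ge\|\widehat A-A\|_F^2\ge\nu^2kL/20.$$

The term $\nu^2kd/20$ follows in the same way from $\Theta=(\rho U+OA)V^T$. Here $O$ is an orthonormal basis matrix for the column space of $X$, and $A$ is uniform on $\{\pm\nu\}^{d\times k}$.

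For the other terms we use the two-point argument of [10]. For $0<\pi\le1/2$, the densities $g_\pm$ of $\mathcal N(\pm\pi\nu,\nu^2)$ are within total variation distance $\pi$. Thus $(1-\pi)\max(g_+,g_-)$ has mass at most one, and it lies below some probability density $g$. Under either sign, an adversary who replaces an entry with probability $\pi$ can therefore give that entry the law $g$.

Take $\pi=p$ and $\Theta_\pm=\pm p\nu J$, and replace the entries of $\Omega_{\rm rand}$. The two laws of $Y$ coincide. For one of the signs, the squared error is at least $\|\Theta_+\|_F^2=\nu^2p^2nL$ with probability at least $1/2$.

Finally take $\pi=k\alpha/2$. Let $\Theta_\pm$ equal $\pm\pi\nu$ on the support of $UV^T$ and zero elsewhere. Replace each entry of this support independently with probability $\pi$. The two laws again coincide, and $\|\Theta_+\|_F^2=\nu^2k\alpha^2nL/4$. The numbers of replacements in a row and in a column have means $\alpha L/2$ and $\alpha n/2$. By the Chernoff bound, a limit in (T) is exceeded with probability at most $(n+L)e^{-\alpha\min(n,L)/6}\le1/4$. On that event the adversary sets $Y_S=0$. The probability of a large error remains at least $1/2-1/4$. □

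Theorems 2 and 3 determine the minimax rate up to a constant when $(\mu k)^2\le n_0$. For $X=I$, $t=1$ and $p=0$ they do so for larger ranks as well, because there $\ell k\alpha^2nL\le Ck(n+L)$.

The conditions on the outliers are also hard to relax. Take $X=I$ and $n=L$, and suppose that $\mu k$ divides $n$. A matrix that is constant on a square of side $n/(\mu k)$ and zero elsewhere is $(\mu,k)$-coherent. If $\alpha\ge1/(\mu k)$, the adversary can erase it, so no bound on the error is possible. With constant $p$ and $\mu k\gg\sqrt n$, recovering it would find a planted biclique of side $o(\sqrt n)$. That task is conjectured to be computationally hard. This connection with planted cliques is due to Chen [11].

## 6. CONCLUSION

The low-rank predictor in robust extreme multi-label learning can be estimated at the minimax rate without knowing the tail component, and dividing the labels into sufficiently large blocks does not change that rate. The result is theoretical. The algorithm solves semidefinite programs, merges the cleaned blocks a logarithmic number of times where [24] merges once, and has impractical constants. Two questions remain open: whether a first-order method achieves the same guarantee, and whether the factor $\ell$ is needed when $(\mu k)^2>\min(n,m)$.
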